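\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\supp}{\operatorname{supp}}
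\newcommand{\capac}{\operatorname{cap}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\exSymbol}{\hfill$\diamondsuit$}

\title[Closed orbits from null cones]{Closed orbits from null cones, \\ and the existence of maximum likelihood estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that deciding whether an orbit of a reductive group is closed is polynomial-time equivalent to null cone membership. We give a scaling algorithm that finds an exact rational point on the closed orbit in an orbit closure, in time polynomial in the input size and in the ratio of weight norm to weight margin. For matrix normal models, and for tensor normal models with two large factors, it follows that the maximum likelihood estimate can be tested for existence and computed in polynomial time, for all rational data.
\end{abstract}

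\maketitle

\section{Introduction}

Invariant theory and statistics meet in the problem of minimizing a norm over a group orbit. Am\'endola, Kohn, Reichenbach and Seigal showed that maximum likelihood estimation has this form for log-linear models \cite{toric} and for Gaussian group models \cite{gaussian}. The likelihood is bounded when a certain vector lies outside the null cone. The maximum likelihood estimate (MLE) exists when that vector is polystable, meaning that it is non-zero and its orbit is closed.

Computationally, the two conditions look quite different. Null cone membership is a question about an optimal value, and scaling algorithms answer it \cite{BFGOWW}. Polystability asks whether the optimal value is attained, which is not apparent from a sequence of improving approximations. For a torus, \cite[Propositions~4.4 and~4.5]{toric} get around this by expressing polystability through null cones. The arguments there use the faces of a single polytope and a linearization by a character. A non-abelian group has a polytope for each maximal torus, and it may have no non-trivial characters.

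We prove that polystability nevertheless reduces to null cone membership for every connected reductive group. A single null cone query of polynomial size is enough. The idea is that an orbit fails to be closed exactly when its tangent space can collapse while the vector stays bounded. A determinant measures the collapse. Adding a small multiple of its logarithm to the log-norm keeps the problem geodesically convex, and it turns an unattained infimum into an infimum equal to $-\infty$. Gradient descent on this function, followed by lattice reduction, then finds a rational maximal torus in which the polyhedral methods of \cite{toric} give the exact answer.

Sections~\ref{sec:MLE} and~\ref{sec:invariant} set up the statistics and the invariant theory. Section~\ref{sec:main} contains the main results. These are a criterion for closedness (Theorem~\ref{thm:criterion}), the equivalence of semistability, polystability and stability (Theorem~\ref{thm:equivalence}), and algorithms for the closed orbit and for the norm minimizer (Theorems~\ref{thm:closedorbit} and~\ref{thm:minimizer}). Corollary~\ref{cor:tensor} applies them to tensor normal models. The algorithms are analyzed in Section~\ref{sec:scaling}. Section~\ref{sec:comparison} discusses earlier methods, the origins of our tools, and what remains open.

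\section{Maximum likelihood estimation}
\label{sec:MLE}

We recall how two classes of models lead to norm minimization.

A log-linear model is given by vectors $b_1,\ldots,b_m\in\ZZ^d$. Its distributions have $p_j$ proportional to $\theta^{b_j}$, for $\theta\in\RR_{>0}^d$. Given counts $u_1,\ldots,u_m$ with sum $n$, put $a_j=nb_j-\sum_iu_ib_i$. Let $\lambda\in(\CC^\times)^d$ act on $\CC^m$ with weights $a_j$, and let $w=\lambda\cdot(1,\ldots,1)$. The distributions $p_j=|w_j|^2/\|w\|^2$ run through the model. Since $\sum_ju_ja_j=0$, the log-likelihood is
\[
\sum_j u_j\log p_j=-n\log\|w\|^2 .
\]

A Gaussian group model consists of centered normal distributions on $\RR^M$ with concentration matrices $\Psi=\tau\,g\T g$. Here $\tau>0$ and $g$ ranges over a subgroup of $\SL_M(\RR)$. For a sample $Y=(Y_1,\ldots,Y_n)$ the log-likelihood is, up to constants,
\begin{equation}\label{eq:gaussian}
M\log\tau-\frac{\tau}{n}\|gY\|^2 .
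\end{equation}
The best choice of $\tau$ is $Mn/\|gY\|^2$, and it remains to minimize $\|gY\|$. The \emph{tensor normal model} of format $m_1\times\cdots\times m_k$ comes from the action of $\SL_{m_1}\times\cdots\times\SL_{m_k}$ by Kronecker products, see \cite{DMW}. The case $k=2$ is the \emph{matrix normal model}.

\section{Reductive invariant theory}
\label{sec:invariant}

\subsection{A reductive group action}
\label{sec:input}

Throughout, $G\subseteq\GL_m(\CC)$ is a non-trivial connected reductive group with Lie algebra $\fg$. It is specified by the following data.
\begin{itemize}
\item[(i)] A matrix $A\in\ZZ^{d\times m}$ with columns $a_j$, such that the diagonal matrices with entries $\lambda^{a_1},\ldots,\lambda^{a_m}$ form a maximal torus $T$ of $G$.
\item[(ii)] Rational matrices $E_\alpha$, one for each root $\alpha$, which are the root vectors of a Chevalley basis of $[\fg,\fg]$. We put $H_\alpha=[E_\alpha,E_{-\alpha}]$.
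\item[(iii)] The rational Gram matrix of a Hermitian inner product on $\CC^m$, for which the weight spaces are orthogonal and $E_\alpha^*=E_{-\alpha}$.
\end{itemize}
Every representation of a connected reductive group has this form in a suitable basis, see \cite{Steinberg}. For a torus there are no roots. In the statistical examples the Gram matrix is the identity.

In computational statements, the input consists of these data and a vector $v\in\QQ^m$. We denote its bit length by $s$. We write $\poly(\cdot)$ for a quantity bounded by a fixed polynomial in the arguments.

Let $\fa\subseteq\RR^m$ be the row span of $A$. We view its elements as diagonal matrices in $\fg$. Let $K$ be the group of unitary elements of $G$, and let $G_\RR$ be the identity component of the group of real elements. Let $\fp$ be the space of self-adjoint elements of $\fg$, and let $\fp_\RR$ be the subspace of real ones. Every element of $\fp_\RR$ is conjugate to an element of $\fa$ under $K\cap G_\RR$. Matrices carry the norm $\|X\|^2=\tr(XX^*)$.

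\subsection{Stability}

The \emph{capacity} of $v\in\CC^m$ is $\capac(v)=\inf_{g\in G}\|gv\|^2$. Vectors of capacity zero are \emph{unstable} and form the \emph{null cone}. The others are \emph{semistable}. A non-zero vector with closed orbit is \emph{polystable}, and it is \emph{stable} if its stabilizer is also finite.

Each orbit closure $\overline{Gv}$ contains exactly one closed orbit, which is its only orbit of minimal dimension. We denote this dimension by $\delta(v)$. Thus $Gv$ is closed if and only if $\delta(v)=\dim Gv$. We use two classical theorems.

\begin{theorem}[Hilbert--Mumford criterion \cite{Birkes,Kempf}]\label{thm:HM}
For every $v$ there are $h\in G$ and $x\in\fa$ such that $\lim_{t\to\infty}e^{tx}hv$ exists and lies on the closed orbit in $\overline{Gv}$.
\end{theorem}

\begin{theorem}[Kempf--Ness \cite{KN}]\label{thm:KN}
A vector $w$ has minimal norm in its orbit if and only if $\langle Xw,w\rangle=0$ for all $X\in\fg$. An orbit contains such a vector if and only if it is closed.
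\end{theorem}

For real $v$, the orbit $Gv$ is closed if and only if the norm attains a minimum on $G_\RR v$, and the two minima then agree. Indeed, a minimal vector of $G_\RR v$ satisfies the equations of Theorem~\ref{thm:KN} for real $X$, hence for all $X$. Conversely, each $G_\RR$-orbit in $Gv\cap\RR^m$ is open in that set, and therefore closed in it.

\subsection{The maximal torus}

Let $u$ be a non-zero vector in a representation of $G$, and let $x\in\fa$. We write $\deg_xu$ for the largest eigenvalue of $x$ that occurs in $u$, so that $\log\|e^{tx}u\|=t\deg_xu+O(1)$ as $t\to\infty$. For $v\in\CC^m$ we have $\deg_xv=\max\{x_j:j\in\supp v\}$. This number is non-negative when $v$ is semistable. Put
\begin{align*}
C(v)&=\{x\in\fa: x_j\le0\text{ for all }j\in\supp v\},\\
J(v)&=\{j\in\supp v: x_j=0\text{ for all }x\in C(v)\}.
\end{align*}
The \emph{truncation} $v^\flat$ is obtained from $v$ by setting the coordinates outside $J(v)$ to zero. The set $J(v)$ indexes the smallest face of $\operatorname{conv}\{a_j:j\in\supp v\}$ containing the origin, and it is empty if there is no such face. Linear programming computes it in polynomial time. For a log-linear model, $J(v)$ is the support of the extended MLE.

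\begin{definition}
An integer $\kappa\ge1$ is a \emph{Hoffman bound} for $\fa$ if the following holds for every system of inequalities $y_j\le c_j$, $j\in J$, that has a solution in $\fa$. If $x\in\fa$ and $\rho\geq 0$ satisfy $x_j\le c_j+\rho$ for all $j\in J$, then some solution $y\in\fa$ has $\|x-y\|_\infty\le\kappa\rho$.
\end{definition}

The \emph{weight margin} $\gamma$ is the least distance from the origin to a polytope $\operatorname{conv}\{a_j:j\in J\}$ that does not contain it. The \emph{weight norm} is $\max_j\|a_j\|$. These two numbers govern the running times in \cite{BFGOWW}. The next lemma is a form of Hoffman's theorem \cite{Hoffman}.

\begin{lemma}\label{lem:hoffman}
Every integer $\kappa\ge\max_j\|a_j\|/\gamma$ is a Hoffman bound. So is $d^2\Delta^2$, where $\Delta$ is the largest absolute value of a minor of $A$.
\end{lemma}

\begin{proof}
Write $x=A\T\xi$. Let $\eta$ be the point nearest to $\xi$ in the polyhedron given by $\langle a_j,\eta\rangle\le c_j$ for $j\in J$. We may assume $\eta\ne\xi$. Then $\xi-\eta=t\sum_{j\in I}p_ja_j$, where $t>0$, the $p_j$ form a probability vector, and $I$ indexes linearly independent constraints that are active at $\eta$. Let $\gamma_I\geq\gamma$ be the distance from the origin to $\operatorname{conv}\{a_j:j\in I\}$. We have $\|\xi-\eta\|^2\le t\rho$ and $\|\xi-\eta\|\ge t\gamma_I$. Hence $\|\xi-\eta\|\le\rho/\gamma_I$, and $y=A\T\eta$ gives the first claim.

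By Cramer's rule, the equations $\langle a_j,\zeta\rangle=1$ for $j\in I$ have a solution with $\|\zeta\|\le d^{3/2}\Delta$. So $1/\gamma_I\le d^{3/2}\Delta$. Since $\|a_j\|\le d^{1/2}\Delta$, the second claim follows.
\end{proof}

By Hadamard's inequality, a Hoffman bound with $\poly(s)$ bits can always be written down. From now on, $\kappa$ denotes a Hoffman bound for $\fa$.

By the definition of $J(v)$, some element of $C(v)$ is at most $-1$ on $\supp v\setminus J(v)$. Applying the Hoffman bound at $x=0$, we find $x^\circ\in\fa$ with
\begin{equation}\label{eq:xcirc}
\|x^\circ\|_\infty\le\kappa,\qquad x^\circ_j=0\ \text{ on }J(v),\qquad x^\circ_j\le-1\ \text{ on }\supp v\setminus J(v).
\end{equation}
Thus $v^\flat=\lim_{t\to\infty}e^{tx^\circ}v$ lies in $\overline{Gv}$. For any $x\in C(v)$, the same flow takes $\lim_{t\to\infty} e^{tx}v$ to $v^\flat$. Theorem~\ref{thm:HM} therefore says that
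\begin{equation}\label{eq:HM}
(hv)^\flat\text{ lies on the closed orbit in }\overline{Gv}\text{ for some }h\in G.
\end{equation}
The difficulty in the non-abelian case is to find $h$.

\begin{example}\label{ex:jordan}
Let $\SL_2$ act on $2\times 2$ matrices by conjugation, and take
\[
v=\begin{bmatrix}3&-1\\4&-1\end{bmatrix},\qquad h=\begin{bmatrix}1&0\\-2&1\end{bmatrix},\qquad h\cdot v=\begin{bmatrix}1&-1\\0&1\end{bmatrix}.
\]
Here $v^\flat=v$, so the torus orbit of $v$ is closed. However, $(h\cdot v)^\flat$ is the identity matrix, so the $\SL_2$-orbit is not closed. \exSymbol
\end{example}

\section{Main Results}
\label{sec:main}

\subsection{Relating closedness to boundedness}

For $v\in\CC^m$, consider the linear map $D_v\colon\fg\to\CC^m$, $X\mapsto Xv$. Its rank is $\dim Gv$, and $D_{gv}=g\,D_v\Ad(g)^{-1}$. Hence
\[
\Phi_r(v)=\textstyle\bigwedge^rD_v\in\Hom(\bigwedge^r\fg,\bigwedge^r\CC^m)
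\]
defines an equivariant polynomial map, homogeneous of degree $r$. It vanishes at $v$ if and only if $\dim Gv<r$. Its target is exponentially large, but $\|\Phi_r(v)\|^2$ is easy to compute: it is the $r$th elementary symmetric function of the eigenvalues of $D_v^*D_v$.

\begin{lemma}\label{lem:toric}
Let $v$ be semistable and let $1\le r\le\dim Gv$.
\begin{itemize}
\item[(a)] If $\dim Gv^\flat\ge r$, then $r\kappa\deg_xv+\deg_x\Phi_r(v)\ge0$ for all $x\in\fa$.
\item[(b)] If $\dim Gv^\flat<r$, then $x^\circ$ from \eqref{eq:xcirc} has $\deg_{x^\circ}v=0$ and $\deg_{x^\circ}\Phi_r(v)\le-1$.
\end{itemize}
\end{lemma}

\begin{proof}
By equivariance and homogeneity, each weight of $T$ that occurs in $\Phi_r(v)$ has the form $a_{j_1}+\cdots+a_{j_r}$ with all $j_i\in\supp v$. Its value at $x^\circ$ is zero if all $j_i$ lie in $J(v)$, and is at most $-1$ otherwise. The weight components of the first kind add up to $\lim_{t\to\infty}e^{tx^\circ}\Phi_r(v)=\Phi_r(v^\flat)$.

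In case (b) there are no such components, which gives the claim. In case (a) there is at least one. The Hoffman bound provides $y\in C(v)$ with $\|x-y\|_\infty\le\kappa\deg_xv$. Since $y$ vanishes on $J(v)$, we have $x_j\ge-\kappa\deg_xv$ for $j\in J(v)$. Summing over $j_1,\ldots,j_r$ proves (a).
\end{proof}

For $1\le r\le\dim Gv$ and an integer $N\ge r\kappa$, we define a function on $G$ by
\begin{equation}\label{eq:F}
F(g)=N\log\|gv\|+\log\|\Phi_r(gv)\|.
\end{equation}
Let $X\in\fp$. Along the curve $e^{tX}g$, each logarithm in \eqref{eq:F} has the form $\frac12\log\sum_\mu c_\mu e^{2t\mu}$ with $c_\mu>0$. We have $|\mu|\le\|X\|$ for the first one and $|\mu|\le r\|X\|$ for the second. The first derivative of such a function is a mean of $\mu$, and the second derivative is twice a variance. Therefore
\begin{equation}\label{eq:smooth}
\Big|\frac{d}{dt}F(e^{tX}g)\Big|\le(N+r)\|X\|,\qquad 0\le\frac{d^2}{dt^2}F(e^{tX}g)\le L\|X\|^2,
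\end{equation}
where $L=2(N+r^2)$.

\begin{theorem}\label{thm:criterion}
Let $v\in\CC^m$ be semistable, let $1\le r\le\dim Gv$, and let $N\ge r\kappa$.
\begin{itemize}
\item[(a)] If $\delta(v)\ge r$, then $F$ is bounded below.
\item[(b)] If $\delta(v)<r$, then for every $g\in G$ there is $X\in\fp$ with $\|X\|\le\kappa\sqrt m$ such that $F(e^{tX}g)\le F(g)-t$ for all $t\ge0$.
\end{itemize}
In particular, for $r=\dim Gv$, the vector $v$ is polystable if and only if $F$ is bounded below.
\end{theorem}

\begin{proof}
(a) For every $h\in G$, the vector $(hv)^\flat$ lies in $\overline{Gv}$, so its orbit has dimension at least $r$. Lemma~\ref{lem:toric}(a) gives $N\deg_x(hv)+\deg_x\Phi_r(hv)\ge0$ for all $x\in\fa$. By Theorem~\ref{thm:HM}, the vector $v^{\otimes N}\otimes\Phi_r(v)$ is semistable. Its capacity is $\inf e^{2F}$.

(b) Choose $h$ as in \eqref{eq:HM}, and let $x$ be the element \eqref{eq:xcirc} for the vector $hv$. Lemma~\ref{lem:toric}(b) gives $F(e^{tx}h)\le-t+O(1)$. The elements $p\in G$ for which $e^{tx}pe^{-tx}$ converges as $t\to\infty$ form a parabolic subgroup $P$, and $G=PK$. Write $hg^{-1}=pk$ and put $X=k^{-1}xk$. Then $\|X\|\le\kappa\sqrt m$ and
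\[
e^{tX}g=k^{-1}\,(e^{tx}p^{-1}e^{-tx})\,e^{tx}h .
\]
The middle factor converges in $G$, so $F(e^{tX}g)\le-t+O(1)$. A convex function of $t$ with this property has slope at most $-1$ everywhere.
\end{proof}

\begin{example}\label{ex:firth}
Consider a log-linear model, with the notation of Section~\ref{sec:MLE}. The form $D_w^*D_w$ is given by the matrix $\|w\|^2\sum_jp_ja_ja_j\T$. At the MLE, this is a multiple of the Fisher information. Firth's method \cite{Firth} adds the log-determinant of the information to the log-likelihood, which is known to make the estimates finite in logistic regression \cite{KF}. The function $-F$ carries a small penalty of the opposite sign. It stays bounded above if the MLE exists, and it grows at a linear rate if not. \exSymbol
\end{example}

\begin{example}
The exponent $N$ cannot be chosen polynomial in $s$. Let a torus act with weights $(1,0)$, $(0,1)$, $(-1,-2k)$, where $k\geq1$. The vector $v=(1,1,1)$ is stable. For $x=(-k,1,-k)\in\fa$ we have $\deg_xv=1$ and $\deg_x\Phi_2(v)=1-k$. So $F$ is unbounded below when $N<k-1$. \exSymbol
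\end{example}

\subsection{One null cone decides polystability}

The vector $v^{\otimes N}\otimes\Phi_r(v)$ is far too large to write down. We now replace it by a vector of polynomial size, on which a larger group acts.

\begin{theorem}\label{thm:equivalence}
The following problems, with input $G$ and $v$ as in Section~\ref{sec:input}, are equivalent under deterministic polynomial-time many-one reductions:
\begin{itemize}
\item[(a)] decide whether $v$ is semistable;
\item[(b)] decide whether $v$ is polystable;
\item[(c)] decide whether $v$ is stable;
\item[(d)] given also $r$, decide whether $\delta(v)\ge r$.
\end{itemize}
This holds whether the matrix $A$ is written in binary or in unary.
\end{theorem}

No assumption on the weight margin is made here. We handle the large exponent by repeated squaring.

\begin{lemma}\label{lem:product}
Let $w_1,w_2$ be non-zero vectors in representations of a reductive group $H$. Let $k,l\ge1$ and $N=2^k$, and put $f(h)=\|hw_1\|^N\|hw_2\|^l$. Let $H\times(\CC^\times)^{k+1}$ act on $w=(w_1,w_2,1,\ldots,1)$ by
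\[
(h,t_0,\ldots,t_k)\cdot w=\big(t_0^{\,l}\,hw_1,\ t_k^{-1}hw_2,\ t_1t_0^{-2},\ \ldots,\ t_kt_{k-1}^{-2}\big).
\]
Then $w$ is semistable if and only if $\inf f>0$. If the sublevel sets of $f$ are compact, then $w$ is stable.
\end{lemma}

\begin{proof}
Raise the norms of the $k+2$ blocks to the powers $N,\,l,\,2^{k-1}l,\,\ldots,\,2l,\,l$ and multiply. The result is $f(h)$, whatever the $t_i$ are. These exponents give the only linear relation among the $k+2$ torus weights, so the $t_i$ can be chosen to make all block norms equal. Hence the minimum over the $t_i$ of the largest block norm is a fixed positive power of $f(h)$. This proves the first claim.

Now suppose that $f$ has compact sublevel sets. A bound on $\|(h,t)\cdot w\|$ bounds $f(h)$, so it confines $h$ to a compact set. It then bounds the $k+2$ monomials in $t$ from above. The relation bounds them from below, so $t$ is confined to a compact set too. Thus the orbit map is proper, and $w$ is stable.
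\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
Instances whose answer is immediate are sent to fixed instances. In particular, we assume $v\ne0$. We compute $\dim Gv$ as the rank of $D_v$, and we fix a Hoffman bound $\kappa$ with $\poly(s)$ bits. Problems (b) and (c) are the cases $r=\dim Gv$ and $r=\dim G$ of (d).

\emph{Reduction of (d) to (a).} We may assume $1\le r\le\dim Gv$. Append to $v$ a coordinate equal to $1$, on which $G$ acts trivially. This makes $v$ semistable and changes neither $\delta(v)$ nor $\kappa$. Put $l=\dim G$, and let $\iota\colon\CC^l\to\fg$ be given by a rational basis of weight vectors. The group $H=G\times\SL_l\times\CC^\times$ acts on $\Hom(\CC^l,\fg\oplus\CC^m)$ by
\[
(g,h,z)\cdot(P,Q)=\big(z^{-r}\Ad(g)Ph^{-1},\ z^{\,l-r}gQh^{-1}\big).
\]
We take $w_1=v$, on which $H$ acts through $G$, and $w_2=(\iota,D_v\iota)$.

Fix $g$, and let $\sigma_1\ge\cdots\ge\sigma_l\geq 0$ be the singular values of $D_{gv}$. The map $S=(g,1,z)\cdot w_2$ equals $(z^{-r}\mathrm{id},\,z^{l-r}D_{gv})\circ\Ad(g)\,\iota$. Since $\det\Ad(g)=1$, we obtain
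\[
\det(S^*S)=\det(\iota^*\iota)\cdot\zeta^{-r}\prod_{i=1}^l(1+\zeta\sigma_i^2),\qquad\text{where }\zeta=|z|^{2l}.
\]
The Laurent polynomial $\zeta^{-r}\prod_i(1+\zeta\sigma_i^2)$ has non-negative coefficients and constant term $\|\Phi_r(gv)\|^2$. At $\zeta=\sigma_r^{-2}$ its value is at most $2^l\sigma_1^2\cdots\sigma_r^2\le2^l\|\Phi_r(gv)\|^2$. The inequality of arithmetic and geometric means gives $\inf_{h\in\SL_l}\|Sh^{-1}\|^{2l}=l^l\det(S^*S)$. So there are positive constants $c,c'$, independent of $g$, with
\[
c\,\|\Phi_r(gv)\|\ \le\ \inf_{h,z}\|(g,h,z)\cdot w_2\|^l\ \le\ c'\,\|\Phi_r(gv)\|.
\]
Let $N$ be the least power of two that exceeds $r\kappa$. The vector $w$ of Lemma~\ref{lem:product} is semistable if and only if $F$ is bounded below. By Theorem~\ref{thm:criterion}, this means $\delta(v)\ge r$.

\emph{Reduction of (a) to (b) and (c).} Take $H=G$, $l=1$ and $w_1=v$. Let $w_2=(I,I)$, where $G$ acts on pairs of $m\times m$ matrices by $g\cdot(P,Q)=(gP,Qg^{-1})$. Let $N$ be the least power of two that exceeds $\kappa$. If $v$ is semistable, then $f(g)=\|gv\|^N\|(g,g^{-1})\|$ has compact sublevel sets, so $w$ is stable. If $v$ is unstable, then \eqref{eq:HM} and \eqref{eq:xcirc} give $h$ and $x$ with $\|x\|_\infty\le\kappa$ and $\deg_x(hv)\le-1$. Then $f(e^{tx}h)=O(e^{(\kappa-N)t})$ tends to zero, so $w$ is unstable.

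In both reductions the new representation has dimension $\poly(s)$. Its data (i)--(iii) are obtained from those of $G$ by linear algebra. The entries of its weight matrix are at most $\max(\dim G,\,2\max_{i,j}|a_{ij}|)$ in absolute value, so unary encodings also remain of polynomial length.
\end{proof}

\subsection{The closed orbit and the MLE}

The next two theorems need no oracle. Their input includes a Hoffman bound $\kappa$, and their algorithms are deterministic and run in the bit model. Both are proved in Section~\ref{sec:scaling}.

\begin{theorem}\label{thm:closedorbit}
Given $G$, $v\in\QQ^m$ and $\kappa$, one can compute in time $\poly(s,\kappa)$ a rational matrix $h\in G_\RR$ such that $(hv)^\flat$ lies on the closed orbit in $\overline{Gv}$.
\end{theorem}

Comparing the ranks of $D_v$ and $D_{(hv)^\flat}$ then decides whether $Gv$ is closed. Linear programming gives a one-parameter subgroup that takes $hv$ to $(hv)^\flat$. When $v$ is unstable, this is an exact certificate of instability. Moreover, two orbit closures meet if and only if the two outputs lie on the same orbit.

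We call $g_*\in G_\RR$ a \emph{minimizer} if $\|g_*v\|^2=\capac(v)$.

\begin{theorem}\label{thm:minimizer}
Given $G$, a polystable $v\in\QQ^m$, $\kappa$ and $0<\varepsilon<1$, one can compute in time $\poly(s,\kappa,\log(1/\varepsilon))$ rational matrices $X_1,\ldots,X_k\in\fp_\RR$ of norm at most one, such that $g=e^{X_k}\cdots e^{X_1}$ satisfies
\[
e^{-2\varepsilon}\,g_*^*g_*\ \preceq\ g^*g\ \preceq\ e^{2\varepsilon}\,g_*^*g_*
\]
for some minimizer $g_*$.
\end{theorem}

\begin{corollary}\label{cor:tensor}
Fix a constant $c$. Consider tensor normal models of format $m_1\times\cdots\times m_k$ with $m_3+\cdots+m_k\le c$, which include all matrix normal models. Given a rational sample $Y$, the following can be done in polynomial time.
\begin{itemize}
\item[(a)] Decide whether the likelihood is bounded, whether an MLE exists, and whether it is unique.
\item[(b)] If the likelihood is bounded, compute a rational sample in the orbit closure of $Y$ that has an MLE and the same supremum of the likelihood.
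\item[(c)] If an MLE exists, compute $\Psi$ with $e^{-\varepsilon}\hat\Psi\preceq\Psi\preceq e^{\varepsilon}\hat\Psi$ for some MLE $\hat\Psi$. The time is also polynomial in $\log(1/\varepsilon)$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $d=m_1+\cdots+m_k$. We have $\fa=\{B\T\xi:C\T\xi=0\}$, where the columns of $B$ are the vectors $(e_{i_1},\ldots,e_{i_k})\in\ZZ^d$, repeated once for each observation, and the $k$ columns of $C$ are the indicator vectors of the blocks. A Hoffman bound for the row span of $[B,C,-C]$ is also one for $\fa$, since the inequalities $\pm C\T\xi\le0$ can be added to any system. Deleting at most $c$ rows and $2k\le2c+4$ columns from this matrix leaves the incidence matrix of a bipartite multigraph, which is totally unimodular. Laplace expansion gives $\Delta\le d^{3c+4}$. By Lemma~\ref{lem:hoffman}, we can take $\kappa=d^{6c+10}$.

Let $Y'=(hY)^\flat$ be given by Theorem~\ref{thm:closedorbit}. By Theorem~\ref{thm:KN}, a vector of least norm in $\overline{GY}$ lies on the closed orbit, so $\capac(Y')=\capac(Y)$. As $Y'$ lies in the closure of $G_\RR Y$, this number is also the infimum of the squared norm over $G_\RR Y$. In view of \eqref{eq:gaussian}, this proves (b). It also shows that the likelihood is bounded if and only if $Y'\ne0$. An MLE exists if and only if, in addition, $\dim GY'=\dim GY$.

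Suppose that an MLE exists, and let $w=g_*Y$ have minimal norm. For $X\in\fp_\RR$, the function $t\mapsto\|e^{tX}w\|^2$ is strictly convex unless $Xw=0$. By polar decomposition, the MLE is unique if and only if $\ker D_w\cap\fp_\RR=0$. The space $\ker D_w$ is closed under adjoints, because
\begin{equation}\label{eq:adjoint}
\|Xw\|^2-\|X^*w\|^2=\langle[X^*,X]w,w\rangle=0\qquad\text{for all }X\in\fg .
\end{equation}
So uniqueness means that $\tr(X^2)$ is negative definite on the real elements of $\ker D_w$. This condition is invariant under conjugation by $g_*$, and we test it on $\ker D_Y$.

For (c), apply Theorem~\ref{thm:minimizer} with $\varepsilon/5$ in place of $\varepsilon$. Then evaluate $\Psi=\tau g\T g$, with $\tau=Mn/\|gY\|^2$, to polynomially many digits.
\end{proof}

\section{Scaling algorithms}
\label{sec:scaling}

We store elements of $G_\RR$ as products of exponentials $e^X$, with $X\in\fp_\RR$ rational and $\|X\|\le1$. A product of $k$ such factors can be evaluated to $b$ digits in time $\poly(s,k,b)$, apart from reading the factors. In this way the iterates are exact group elements, and rounding only affects the choice of the next step.

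\subsection{From a scaling to a torus}

Let $\Gamma\subseteq G_\RR$ be the group generated by the matrices $\exp(E_\alpha)$. Its elements have a common denominator:
\begin{equation}\label{eq:denominator}
\Gamma\subseteq q^{-1}\ZZ^{m\times m}\qquad\text{for an integer }q\le e^{\poly(s)}.
\end{equation}
To see this, note that $\Gamma$ lies in the ring generated by the matrices $E_\alpha^i/i!$. By Kostant's theorem \cite[\S2]{Steinberg}, this ring is spanned over $\ZZ$ by products that contain one factor $E_\alpha^i/i!$ for each root, together with binomial coefficients $\binom{H_\alpha}{j}$. The latter are integer diagonal matrices. There are at most $m^2$ roots, and $E_\alpha^m=0$. If $q_0$ is a common denominator of the entries of all $E_\alpha$, we can take $q=(q_0^m\,m!)^{m^2}$.

We use the following effective form of reduction theory. It is proved in Appendix~\ref{sec:appendix}.

\begin{proposition}\label{prop:LLL}
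Every $g\in G_\RR$ can be written as $g=c\,e^xh$, with $h\in\Gamma$, $x\in\fa$, and $\|c^{\pm1}\|\le e^{\poly(s)}$. If $\|g^{\pm1}\|\le e^R$, such an $h$ can be computed in time $\poly(s,R)$ from $\poly(s,R)$ digits of $g$.
\end{proposition}

The bound on $c$ does not depend on $g$. This allows us to pass from an inequality between norms to an exact statement about supports.

\begin{proposition}\label{prop:rounding}
There is a polynomial $\beta=\beta(s)$ with the following property. Let $v\in\QQ^m$ be semistable, let $F$ be as in \eqref{eq:F}, and let $g=c\,e^xh$ be as in Proposition~\ref{prop:LLL}. Then $\|gv\|\ge e^{-\beta}$, and
\[
F(g)<-(N+1)\beta\quad\Longrightarrow\quad\dim G(hv)^\flat<r .
\]
In particular, if $\delta(v)\ge r$, then $F\ge-(N+1)\beta$ on $G_\RR$.
\end{proposition}

\begin{proof}
Put $w=hv$. By \eqref{eq:denominator}, the coordinates of $w$ have a common denominator at most $e^{\poly(s)}$. The same holds for the coordinates of $\Phi_r(w)$, which are the $r\times r$ minors of $D_w$ in a fixed rational basis of weight vectors of $\fg$. So every non-zero coordinate of $w$ or $\Phi_r(w)$ has absolute value at least $e^{-\poly(s)}$.

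On both spaces, our norm agrees with the largest absolute value of a coordinate up to a factor $e^{\poly(s)}$. Also, $c^{-1}$ acts on both with norm at most $e^{\poly(s)}$. Since $e^xw=c^{-1}gv$, there is a polynomial $\beta$ such that
\[
0\le\deg_xw\le\log\|gv\|+\beta,\qquad\deg_x\Phi_r(w)\le\log\|\Phi_r(gv)\|+\beta .
\]
The first inequality gives $\|gv\|\geq e^{-\beta}$. If $F(g)<-(N+1)\beta$, the two together give $N\deg_xw+\deg_x\Phi_r(w)<0$. Then $\dim Gw^\flat<r$, by Lemma~\ref{lem:toric}(a).
\end{proof}

We enlarge $\beta$ so that it is an integer with $\|v\|\le e^\beta$ and $\|\Phi_r(v)\|\le e^\beta$ for all $r$.

\subsection{Finding the closed orbit}

The gradient $\nabla F(g)\in\fp$ is defined by $\tr(X\,\nabla F(g))=\frac{d}{dt}F(e^{tX}g)|_{t=0}$. When $v$ and $g$ are real, the function $X\mapsto F(e^Xg)$ is invariant under complex conjugation, so $\nabla F(g)\in\fp_\RR$.

\begin{proof}[Proof of Theorem~\ref{thm:closedorbit}]
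Append to $v$ a coordinate equal to $1$, on which $G$ acts trivially. This commutes with truncation and makes $v$ semistable. For each $r=1,\ldots,\dim Gv$, put $N=r\kappa$ and do the following.
\begin{enumerate}
\item Start at $g=I$ and repeat $k=6(N+1)\beta L\kappa^2m$ times: choose a rational $Z\in\fp_\RR$ with $\|Z-\nabla F(g)\|\le1/(2\kappa\sqrt m)$, and replace $g$ by $e^{-Z/L}g$.
\item Apply Proposition~\ref{prop:LLL} to the final $g$, obtaining $h_r\in\Gamma$.
\end{enumerate}
Put $h_0=I$. Output a matrix $h_r$, with $r\geq0$, for which $\dim G(h_rv)^\flat$ is smallest.

We first prove correctness. All the vectors $(h_rv)^\flat$ lie in $\overline{Gv}$, so it suffices to show that one of them has an orbit of dimension $\delta(v)$. If $Gv$ is closed, then $h_0$ works. Otherwise, consider $r=\delta(v)+1$. Theorem~\ref{thm:criterion}(b) shows that $\|\nabla F\|\ge1/(\kappa\sqrt m)$ everywhere. By \eqref{eq:smooth}, each step decreases $F$ by at least
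\[
\frac{\|\nabla F(g)\|^2-\|Z-\nabla F(g)\|^2}{2L}\ \ge\ \frac{3}{8L\kappa^2m}.
\]
Since $F(I)\le(N+1)\beta$, the final $g$ has $F(g)<-(N+1)\beta$. Proposition~\ref{prop:rounding} gives $\dim G(h_rv)^\flat\le\delta(v)$.

We now bound the running time. We have $k=\poly(s,\kappa)$, and $\|Z/L\|\le1$ by \eqref{eq:smooth}. So all iterates satisfy $\|g^{\pm1}\|\le\sqrt m\,e^k$. It follows that $\|gv\|^2$ and $\|\Phi_r(gv)\|^2$ lie between $e^{-\poly(s,\kappa)}$ and $e^{\poly(s,\kappa)}$. Both are polynomials in $gv$ that can be evaluated, with their derivatives, in polynomial time, as the second is up to sign a coefficient of a characteristic polynomial. Hence $\poly(s,\kappa)$ digits of $g$ suffice to find $Z$. Step (2) takes time $\poly(s,k)$. The truncations and orbit dimensions are computed exactly, by linear programming and linear algebra.
\end{proof}

\subsection{Finding a minimizer}

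A nearly optimal value need not come from a nearly optimal parameter, because the objective function may be very flat. The lower bound on $F$ limits how flat it can be.

\begin{proposition}\label{prop:growth}
Let $v\in\QQ^m$ be polystable, with $r=\dim Gv\ge1$. Put $N=r\kappa$ and $\sigma=e^{-(2N+r+1)\beta}$. For every $g\in G_\RR$ there are a minimizer $g_*$ and $X\in\fp_\RR$ such that $g^*g=g_*^*e^{2X}g_*$ and
\[
\|gv\|^2\ \ge\ \capac(v)\,\big(1+\sigma^2\min(\|X\|^2,1)\big).
\]
\end{proposition}

\begin{proof}
Each minimizer $g_*$ determines $X$, by polar decomposition of $gg_*^{-1}$. The minimizers form a non-empty closed set, so we can choose one with $\|X\|$ least. Put $w=g_*v$.

The map $D_w$ has $r$ non-zero singular values $\sigma_1\ge\cdots\ge\sigma_r$. Each is at most $\|w\|$, and their product is $\|\Phi_r(w)\|$. Proposition~\ref{prop:rounding} and the bound $\|w\|\le\|v\|\le e^\beta$ give
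\[
\frac{\sigma_r}{\|w\|}\ \ge\ \frac{\|\Phi_r(w)\|}{\|w\|^r}\ =\ \frac{e^{F(g_*)}}{\|w\|^{N+r}}\ \ge\ \sigma .
\]

We claim that $X$ is orthogonal to $\ker D_w$. If $Y\in\fp_\RR$ and $Yw=0$, then $e^{tY}g_*$ is a minimizer for all $t$. It determines $X(t)=\frac12\log(e^{-tY}e^{2X}e^{-tY})$. The derivative of $\|X(t)\|^2$ at zero is $-2\tr(XY)$, so $\tr(XY)=0$. By \eqref{eq:adjoint}, $\ker D_w$ is spanned by such $Y$ together with real skew-adjoint matrices, and the latter are orthogonal to $X$ as well. This proves the claim, and so $\|Xw\|\ge\sigma\|X\|\|w\|$.

We have $e^{2x}\ge(1+x)^2$ for $x\ge-1$, and $\langle Xw,w\rangle=0$. If $\|X\|\le1$, it follows that
\[
\|gv\|^2=\|e^Xw\|^2\ge\|w+Xw\|^2=\|w\|^2+\|Xw\|^2 .
\]
If $\|X\|>1$, we apply this bound to $X/\|X\|$ and use that $\|e^{tX}w\|$ increases for $t\ge0$.
\end{proof}

It remains to approximate the optimal value to high precision. We use the trust region Newton method of \cite{AGLOW,BFGOWW}, and include a short analysis in terms of $\kappa$.

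\begin{proof}[Proof of Theorem~\ref{thm:minimizer}]
If $\dim Gv=0$, we take $g=I$. Otherwise put $\eta=\frac12\sigma^2\varepsilon^2e^{-2\beta}$. We have $\capac(v)\ge e^{-2\beta}$ by Proposition~\ref{prop:rounding}. By Proposition~\ref{prop:growth}, it suffices to find $g$ with $\|gv\|^2\le\capac(v)+2\eta$, for then $\|X\|\le\varepsilon$. Let $M$ be the least positive integer with $2e^{2\beta-2M}\le\eta$, and put $R=\kappa M\sqrt m$.

Let $w=gv$ be the current iterate, with $\|w\|^2\le2\|v\|^2$. Write $\varphi(X)=\|e^Xw\|^2$ for $X\in\fp_\RR$. We first show that some $X^\circ$ with $\|X^\circ\|\le R$ has $\varphi(X^\circ)\le\capac(v)+\eta$. The minimum of $\varphi$ is attained at a point $u^{-1}yu$, with $u\in K\cap G_\RR$ and $y\in\fa$. The system $x_j\le\max(y_j,-M)$ is solved by $y$, and the origin violates it by at most $M$. So it has a solution $x\in\fa$ with $\|x\|_\infty\le\kappa M$. Since weight spaces are orthogonal, $\|e^xuw\|^2\le\|e^yuw\|^2+e^{-2M}\|w\|^2$. Thus $X^\circ=u^{-1}xu$ works.

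One step of the algorithm minimizes the convex quadratic function
\[
Q(X)=2\langle Xw,w\rangle+4\|Xw\|^2\qquad\text{over }X\in\fp_\RR\text{ with }\|X\|\le\tfrac12,
\]
to within $\eta/(16R)$, and replaces $g$ by $e^Xg$. A rational $X$ of this accuracy can be found in polynomial time. For $|x|\le\frac12$ we have $1+2x+x^2\le e^{2x}\le1+2x+4x^2$. On the ball of radius $\frac12$ this gives
\[
\varphi(X)-\varphi(0)\le Q(X)\qquad\text{and}\qquad Q(Z/4)\le\tfrac14\big(\varphi(Z)-\varphi(0)\big).
\]
Take $Z=X^\circ/(2R)$, and use that $\varphi$ is convex on the line through $0$ and $X^\circ$. We find that one step replaces the gap $\omega=\|w\|^2-\capac(v)-\eta$ by at most
\[
\Big(1-\frac1{8R}\Big)\omega+\frac{\eta}{16R}.
\]
Starting from $g=I$, this recurrence maintains $\|w\|^2\le2\|v\|^2$. It gives $\omega\le\eta$ after $\lceil16RM\rceil$ steps. Finally, $R$ and $M$ are $\poly(s,\kappa,\log(1/\varepsilon))$.
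\end{proof}

\section{Comparison with earlier methods}
\label{sec:comparison}

\subsection{Stability}

For a log-linear model, $\delta(v)$ is the dimension of the smallest face of the marginal polytope that contains the observed mean of the sufficient statistics. This face is recovered from the components of a null cone in \cite[Proposition~4.5]{toric}. Theorem~\ref{thm:equivalence} shows that null cones determine $\delta(v)$ for every connected reductive group.

The qualitative principle behind Theorem~\ref{thm:criterion} is due to Kirwan \cite{Kirwan} and Reichstein \cite{Reichstein}. After an invariant subvariety is blown up, with a linearization close to the original one, the points outside it whose orbit closures meet it become unstable. We apply this principle to the locus where orbits drop in dimension. What we add is the explicit exponent, the uniform rate of descent, and a linear representation of polynomial size that carries the same information.

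\subsection{Algorithms}

The general algorithms of \cite{BFGOWW} decide null cone membership and approximate the capacity, in time polynomial in the weight norm and the inverse weight margin. By Lemma~\ref{lem:hoffman}, Theorems~\ref{thm:closedorbit} and~\ref{thm:minimizer} run in polynomial time throughout that regime. They return the closed orbit and approximate the minimizer itself, which to our knowledge was not possible before in this generality.

For unstable vectors, Hirai and Sakabe \cite{HS} obtain destabilizing directions as limits of gradient descent. Franks, Soma and Goemans \cite{FSG} round operator scalings to exact certificates. Theorem~\ref{thm:closedorbit} gives exact output for general groups, and it also covers semistable vectors. For tuples of matrices there are algebraic algorithms based on module theory \cite{FR85,IQS}. We expect that these can also decide MLE existence in matrix normal models, but they do not apply once there is a third tensor factor. The flip-flop algorithm is known to converge quickly for sufficiently large random samples \cite{FORW}. Corollary~\ref{cor:tensor} holds for every rational sample.

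Proposition~\ref{prop:LLL} combines the Siegel sets of Borel and Harish-Chandra \cite{BHC} with the algorithm of Lenstra, Lenstra and Lov\'asz \cite{LLL}. Romano and Thorne \cite{RT} extended that algorithm to split semisimple groups. Norm minimizers have been used in number theory to reduce binary forms \cite{SC}. We apply reduction when there is no minimizer, in order to find the direction of escape.

\medskip

\noindent Two questions remain. First, the weight margin is exponentially small for tensors with three large factors \cite{FR21}, and our algorithms give no polynomial bound there. No polynomial-time algorithm for null cone membership is known in general either; see \cite{BSTW} for recent upper bounds. By Theorem~\ref{thm:equivalence}, such an algorithm would also decide MLE existence in all tensor normal models. Second, our reduction enlarges the group. We do not know whether polystability of tensors of order three reduces to the null cone problem for tensors of order three.

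\appendix

\section{Lattice reduction for a reductive group}
\label{sec:appendix}

We prove Proposition~\ref{prop:LLL} by following the argument of \cite{LLL}, with simple roots in the role of adjacent pairs of basis vectors.

Fix a system of positive roots. Choose $\rho^\vee\in\fa$ such that $\alpha(\rho^\vee)$ is the height $\hgt\alpha$ for every root $\alpha$. Heights are at most $m^2$. Order the coordinates of $\CC^m$ so that the entries of $\rho^\vee$ decrease. Then $E_\alpha$ is strictly upper triangular for $\alpha>0$. Every element of $G_\RR$ has a unique Iwasawa decomposition
\[
k\,e^x\nu,\qquad k\in K\cap G_\RR,\quad x\in\fa,\quad\nu=\prod_{\alpha>0}\exp(t_\alpha E_\alpha),
\]
where the product is taken in a fixed order of increasing height. It is computed by Gram--Schmidt orthogonalization in an orthonormal basis of weight vectors.

\begin{proof}[Proof of Proposition~\ref{prop:LLL}]
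We maintain $u\in\Gamma$, starting with $u=I$, and write $gu=ke^x\nu$. We alternate between two operations.

\emph{Size reduction.} Let $\alpha>0$ and $z\in\ZZ$. Multiplying $u$ on the right by $\exp(zE_\alpha)$ adds $z$ to $t_\alpha$. Apart from that, it changes only coordinates of greater height, and it leaves $x$ unchanged. Going through the positive roots in order, we achieve $|t_\alpha|\le\frac23$ for all $\alpha>0$.

\emph{Swap.} From approximate values of $x$, we either certify that $e^{\alpha(x)}\le3$ for all simple roots $\alpha$ and stop, or we find a simple root with $e^{\alpha(x)}\ge2$. In the second case we multiply $u$ on the right by $w_\alpha=\exp(E_\alpha)\exp(-E_{-\alpha})\exp(E_\alpha)$.

To find the effect of a swap, write $\nu=\exp(t_\alpha E_\alpha)\nu'$. Here $\nu'$ lies in the group generated by the other positive root subgroups, which $w_\alpha$ normalizes. Also, $x-\frac12\alpha(x)H_\alpha$ commutes with $E_{\pm\alpha}$. So the computation takes place in $\SL_2(\RR)$. With $a=e^{\alpha(x)/2}$, we have
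\[
\begin{bmatrix}a&at_\alpha\\0&a^{-1}\end{bmatrix}\begin{bmatrix}0&1\\-1&0\end{bmatrix}=\begin{bmatrix}-at_\alpha&a\\-a^{-1}&0\end{bmatrix}.
\]
The first column has norm $a\,(t_\alpha^2+e^{-2\alpha(x)})^{1/2}\le\frac56a$. Hence a swap replaces $x$ by $x-\theta H_\alpha$, where $\theta\ge\log\frac65$.

\emph{Termination.} Put $S_j=x_1+\cdots+x_j$. The matrix $E_\alpha$ annihilates $e_1\wedge\cdots\wedge e_j$, so the weight of this vector under $H_\alpha$ is a non-negative integer. It is positive for some $j$, because $H_\alpha\ne0$. Thus no $S_j$ ever increases, and each swap decreases one of them by at least $\log\frac65$. Moreover,
\[
e^{S_j}\,\|e_1\wedge\cdots\wedge e_j\|=\|gue_1\wedge\cdots\wedge gue_j\|.
\]
At the start, the right side is at most $e^{\poly(s,R)}$. By \eqref{eq:denominator}, the vector $q^j\,ue_1\wedge\cdots\wedge ue_j$ is integral and non-zero, so the right side is always at least $e^{-\poly(s,R)}$. Hence there are $\poly(s,R)$ swaps, and $\|x\|\le\poly(s,R)$ throughout.

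\emph{Sizes.} After each size reduction we have $\|\nu\|\le e^{\poly(s)}$. So $u=g^{-1}ke^x\nu$ has norm at most $e^{\poly(s,R)}$, and it has $\poly(s,R)$ bits by \eqref{eq:denominator}. It follows that $\|\nu\|\le e^{\poly(s,R)}$ at the start of every size reduction.

The coordinates $t_\alpha$ are found in order, by reading off the coefficient of $E_\alpha$ in $\log\nu$ and removing the corresponding factor on the left. To bound the intermediate numbers, conjugate by $e^{-M\rho^\vee}$. This multiplies $t_\alpha$ by $e^{-M\hgt\alpha}$ and moves $\nu$ to within $e^{\poly(s,R)-M}$ of the identity. A size reduction consists of $\poly(s)$ multiplications, and near the identity each one increases distances and errors by a factor of at most $e^{\poly(s)}$. For a suitable $M=\poly(s,R)$, the conjugated matrices therefore stay near the identity. Undoing the conjugation shows that all intermediate numbers are at most $e^{\poly(s,R)}$. Each rounding and comparison has constant slack, so $\poly(s,R)$ digits suffice.

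\emph{Output.} When the algorithm stops, put $h=u^{-1}$ and
\[
c=k\,e^x\nu e^{-x}=k\prod_{\alpha>0}\exp\big(t_\alpha e^{\alpha(x)}E_\alpha\big).
\]
Then $g=c\,e^xh$. We have $|t_\alpha e^{\alpha(x)}|\le3^{\hgt\alpha}$, and each exponential is a polynomial of degree less than $m$ in its argument. Hence $\|c^{\pm1}\|\le e^{\poly(s)}$.
\end{proof}

\end{document}
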